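# Lower Bounds for Exception-Based Rule Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exception-based operators of Slota and Leite update a logic program by enlarging the sets of RE-models of its rules. On sequences of non-disjunctive programs without local cycles, four of their five exception functions reproduce traditional update semantics, whose results can be condensed into small nested programs. The operators also accept disjunctive programs and *rule bases*, whose elements may be whole programs. Their cost on such inputs has been open.

We prove that, for all five functions, the existence of a stable model is PSPACE-complete, even when a rule base with one element is updated by a sequence of single facts. For right-nested updates of ordinary disjunctive programs, PSPACE-hardness holds for every simple exception function that resolves true/false conflicts using only exceptions located at conflicts. In both settings, polynomial-size condensing is impossible, even with auxiliary atoms, unless the polynomial hierarchy collapses. For four of the five functions we also prove an unconditional bound. After two updates of one disjunctive fact, every strongly equivalent nested program whose heads are disjunctions of literals may need exponential size.

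Finally, we construct two exception functions that retain the traditional semantics and admit polynomial condensing for all sequences of rule bases. They satisfy the postulates (P2.1) and (P4) under a single equivalence between RE- and RR-equivalence. We show that the original five cannot do so if entailment treats union as conjunction.

## 1. Introduction

When a logic program describes a changing world, newer rules must be able to override older ones. Traditional semantics, such as justified updates (JU) [2] and update answer sets (UA) [3], achieve this by inspecting the heads and bodies of rules. The natural semantic alternative, based on strong equivalence, is incompatible with basic requirements on rule updates [4].

### Exception-Based Updates

Slota and Leite [1] found a way between these approaches. They represent each rule by its RE-models, detect conflicts between such sets, and resolve a conflict by adding *exceptions* to the older set. They study five exception functions, $\delta_a,\dots,\delta_e$, and relate the last four to the JU- and UA-semantics. They also solve the *state condensing* problem for these two semantics, replacing a sequence of non-disjunctive programs by one nested program of polynomial size.

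Their operators apply to far more than such sequences, and they leave three questions about the wider setting. What are the computational properties of the operators? Can their results be extended to disjunctive programs? Is there one program equivalence under which the postulates (P2.1) and (P4) both hold?

### Complexity and Size of Updates

For the UA-semantics, the existence of a model is NP-complete [3]. In classical logic, nested counterfactuals and iterated updates are known to reach PSPACE [5, 6], and Cadoli et al. [7] derive size bounds for revised knowledge bases from non-uniform complexity. Lifschitz and Razborov [8] brought circuit complexity to bear on the size of translations of logic programs. We know of no earlier complexity or size lower bounds for exception-based operators.

Our reductions use the standard reading of a quantified formula as a game [9], and the clause selectors familiar from [7]. Our unconditional bound rests on monotone lower bounds for matching [10, 11].

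### The Limits of the Approach

All our lower bounds have one source: resolving a conflict can prevent a neighbouring conflict from arising. We obtain the following results.

- For $\delta_a,\dots,\delta_e$, and for every function built on the same principle, the existence of a stable model after a sequence of updates of a rule base is PSPACE-hard.
- If updates are nested to the right, hardness holds for ordinary disjunctive programs under a still weaker assumption on the function.
- Neither kind of update can be condensed in polynomial size unless the polynomial hierarchy collapses. For $\delta_b,\dots,\delta_e$, strongly equivalent nested programs with disjunctions of literals as heads need exponential size unconditionally.
- Two new functions avoid these bounds on sequences, while agreeing with $\delta_b$ and $\delta_c$ on sequences of non-disjunctive programs.
- Among entailments that treat union as conjunction, the question about (P2.1) and (P4) has a negative answer for $\delta_a,\dots,\delta_e$ and a positive one for the new functions.

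Section 2 fixes notation. Sections 3 and 4 present the lower bounds on complexity and size, Section 5 the new functions, and Section 6 the remaining questions. Proofs are collected in the appendices.

## 2. Background

### 2.1. Programs and RE-Models

We work over a finite alphabet $\mathcal A$, which is part of the input in complexity statements. A *rule* has a head and a body, each a set of literals $p$ or ${\sim}p$. We write $H^+,H^-,B^+,B^-$ for the atoms occurring positively and negatively in them. A rule is *non-disjunctive* if it has at most one head literal, and *normal* if its head is a single atom. A *fact* has one head literal and an empty body. A *local cycle* has some atom in both its head and its body. A *program* is a finite set of rules, and a *DLP* is a finite sequence of non-disjunctive programs.

Let $\mathcal X=\{(I,K)\mid I\subseteq K\subseteq\mathcal A\}$. In $(I,K)$ an atom has the value $\mathsf T$ if it is in $I$, $\mathsf U$ if it is in $K\setminus I$, and $\mathsf F$ otherwise. The set $[\![\pi]\!]$ of *RE-models* of a rule $\pi$ is given by

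$$(I,K)\notin[\![\pi]\!]\iff B^+\subseteq I,\quad H^+\cap I=\emptyset,\quad H^-\subseteq K,\quad B^-\cap K=\emptyset.\tag{1}$$

For a program we take the intersection over its rules. We identify $J\subseteq\mathcal A$ with $(J,J)$. Then $J\in[\![\pi]\!]$ says that $J$ satisfies $\pi$ classically.

A *rule base* $\mathcal R$ is a finite set whose *elements* are rules or programs. It is characterised by $\langle\!\langle\mathcal R\rangle\!\rangle=\{[\![\Pi]\!]\mid\Pi\in\mathcal R\}$, and its RE-models are the members of all these sets. An interpretation $K$ is a *stable model* if $K$ is an RE-model and no $(I,K)$ with $I\subsetneq K$ is one.

Two rule bases are *RE-equivalent* if they have the same RE-models. They are *RR-equivalent* if their characterisations agree after $\mathcal X$ is added to both. An RE-model $(I,K)$ is an *SE-model* if $K$ is an RE-model too, and *strong equivalence* is equality of SE-models [12].

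### 2.2. Conflicts and Exception Functions

It helps to describe the conflicts of [1] on the Boolean cube. We write $J+p$ and $J-p$ for $J\cup\{p\}$ and $J\setminus\{p\}$, and call each $J\subseteq\mathcal A$ a *vertex*. For $p\notin J$, the pair $(J,J+p)$ is a *$p$-edge* with *lower end* $J$ and *upper end* $J+p$. An edge and its two ends form its *triple*.

A set $M\subseteq\mathcal X$ *forces* on an edge if it contains exactly one member of the triple. The forced value is $\mathsf F$, $\mathsf U$ or $\mathsf T$ according as that member is the lower end, the edge or the upper end. Sets $M,N$ *conflict* on an edge if they force different values on it. We call the conflict *definite* if these values are $\mathsf T$ and $\mathsf F$. An end of an edge on which $M,N$ conflict is a *conflict end*.

An exception function $\delta$ maps two subsets of $\mathcal X$ to a third. We consider only the operators called *simple* in [1]. An operator $\oplus$ is *$\delta$-based* if

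$$\langle\!\langle\mathcal R\oplus\mathcal U\rangle\!\rangle=\Big\{M\cup\bigcup_{N\in\langle\!\langle\mathcal U\rangle\!\rangle}\delta(M,N)\ \Big|\ M\in\langle\!\langle\mathcal R\rangle\!\rangle\Big\}\cup\langle\!\langle\mathcal U\rangle\!\rangle .$$

We call the enlarged set the *descendant* of $M$. The five functions of [1] are as follows.

- $\delta_a(M,N)$ consists of all $(I,J)$ such that $J$ is a conflict end.
- $\delta_b(M,N)$ consists of all $(I,K)$ for which $M,N$ conflict on some $p$-edge with an end $J$ such that $I\subseteq J\subseteq K$, and $p\in K\setminus I$ implies $K=J$.
- $\delta_c$ is defined like $\delta_b$, except that $p\in K\setminus I$ must imply both $K=J$ and $J\notin M$.
- $\delta_d$ and $\delta_e$ return $\mathcal X$ if $M=N$, and otherwise equal $\delta_b$ and $\delta_c$, respectively.

An *update expression* is built from rule bases using $\oplus$. A *sequence* of rule bases denotes the left-nested expression. On DLPs, $\delta_b,\dots,\delta_e$ respect four conditions on stable models: support, fact update, causal rejection and acyclic justified update [1, Theorem 22]. On DLPs without local cycles, $\delta_b$ and $\delta_d$ yield exactly the JU-models, and $\delta_c$ and $\delta_e$ exactly the UA-models [1, Theorem 23].

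### 2.3. Nested Programs

In a *nested program* [12], heads and bodies are formulas built from atoms, $\top$, $\bot$, $\land$, $\lor$ and ${\sim}$. The reduct $Q^K$ replaces each maximal subformula ${\sim}\psi$ by its truth value in $K$. The pair $(I,K)$ is an RE-model of $Q$ if $I\models Q^K$, and stable models and SE-models are obtained as above. The *size* of a program is its number of symbols.

We say that $Q$ has *flat heads* if every head is a disjunction of literals. All the condensed programs in [1] have flat heads.

## 3. Complexity of Exception-Based Updates

The function $\delta_a$ is motivated in [1] by a principle: after a conflict at $J$, the older element should have no say in whether $J$ is stable. Our first lower bound needs only a weak form of this principle, and our second needs even less.

**Definition 1 (Resolving and Neutralising Functions).** The following conditions concern all pairs $M\neq N$. An exception function $\delta$ is

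- *confined* if every $(I,K)\in\delta(M,N)$ satisfies $I\subseteq J\subseteq K$ for some conflict end $J$;
- *resolving* if it is confined and $M\cup\delta(M,N)$ contains both ends of every edge with a definite conflict;
- *neutralising* if it is confined and $M\cup\delta(M,N)$ contains $(I,J)$ whenever $J$ is an end of a $p$-edge with a definite conflict, $I\subseteq J$ and $p\notin J\setminus I$.

Every neutralising function is resolving, and $\delta_a,\dots,\delta_e$ are all neutralising. The next example shows one conflict preventing another.

**Example 2.** Let $\delta$ be resolving, and put $P=\{p.\}$, $U=\{{\sim}p;q.\}$ and $V=\{{\sim}q.\}$. The rules of $P$ and $U$ conflict on the edge $(\emptyset,\{p\})$, so $\emptyset$ is a stable model of $(P\oplus U)\oplus V$. In $U\oplus V$, however, the rule of $U$ acquires the vertex $\{p\}$ and ceases to force on that edge. Hence $\emptyset$ is not a stable model of $P\oplus(U\oplus V)$.

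Repeating this effect lets conflicts play out a two-player game. Updates by facts suffice.

**Theorem 3 (Sequences of Updates).** *Let $\delta$ be neutralising. Deciding whether a sequence of rule bases has a stable model is PSPACE-hard. This holds even if the first rule base has a single element, which is a normal program, and every later one consists of a single fact.*

*Proof.* See Appendix A.2. ∎

Here the normal program is treated as one piece of knowledge. Once the bracketing is reversed, individual rules are enough.

**Theorem 4 (Right-Nested Updates).** *Let $\delta$ be resolving. Deciding whether $P_0\oplus(P_1\oplus(\cdots\oplus P_\ell))$ has a stable model is PSPACE-hard for disjunctive programs $P_i$ with at most three literals in each head.*

*Proof.* See Appendix A.3. ∎

Neither theorem assumes that $\delta$ is computable. For the concrete functions both bounds are exact.

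**Theorem 5 (Upper Bound).** *For each of $\delta_a,\dots,\delta_e$, deciding whether an update expression has a stable model is in PSPACE. The problems of Theorems 3 and 4 are therefore PSPACE-complete for these functions.*

*Proof.* See Appendix A.4. ∎

## 4. Limits of State Condensing

Hardness does not by itself exclude a small condensed program, since such a program might merely be difficult to find. The next result excludes it even if only the stable models have to be preserved.

**Theorem 6 (No Polynomial Condensing).** *Suppose that $\mathrm{PSPACE}\not\subseteq\Sigma_2^p/\mathrm{poly}$, which holds unless the polynomial hierarchy collapses. For neutralising $\delta$, there is a polynomial-size family of sequences of rule bases with the following property. No polynomial-size family of nested programs, with or without auxiliary atoms, has the same stable models on the original alphabets.*

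*For resolving $\delta$, the same holds for a family of right-nested expressions over disjunctive programs.*

*Proof.* See Appendix B. ∎

For strong equivalence and flat heads no assumption is needed, and the first disjunction already causes the explosion.

**Theorem 7 (Unconditional Lower Bound).** *Let $\delta\in\{\delta_b,\delta_c,\delta_d,\delta_e\}$. For every $m$ there is a non-disjunctive program $U_m$ of size $O(m^3)$ such that every nested program with flat heads, over the same alphabet, that is strongly equivalent to*

$$(\{p;q.\}\oplus U_m)\oplus\{{\sim}p\leftarrow{\sim}y.\}$$

*has size $2^{\Omega(m)}$. If equal subformulas may be shared, its size is still at least $2^{m^{1/3-o(1)}}$.*

*Proof.* See Appendix B. ∎

The reason is that an exception $(I,K)$ is introduced whenever *some* conflict end lies between $I$ and $K$. The first update arranges that the surviving conflicts correspond to perfect matchings. A reduct is a monotone formula, and small monotone formulas cannot detect matchings.

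## 5. Order-Independent Exception Functions

We now show that the lower bounds for sequences do not apply to the whole framework. We attach exceptions only to the end of a conflict that lies *outside* the older set, and we ignore the atom on which the conflict occurred.

**Definition 8 (Exception Functions $\delta_f$ and $\delta_g$).** Let $D$ be the set of vertices outside $M$ that are ends of edges on which $M$ and $N$ have a definite conflict. Then

$$\delta_f(M,N)=\{(I,K)\mid K\in D,\text{ or }K-q\in D\text{ for some }q\in K\setminus I\},$$

$$\delta_g(M,N)=\{(I,K)\mid K\in D,\text{ or }K\notin M\text{ and }K-q\in D\text{ for some }q\in K\setminus I\}.$$

Both functions are resolving, so Theorem 4 applies to them. On sequences they behave differently from the original five.

### 5.1. Syntactic Properties and State Condensing

**Theorem 9 (Agreement on DLPs).** *On every DLP, $\delta_f$ yields the same stable models as $\delta_b$, and $\delta_g$ the same as $\delta_c$. Hence both respect support, fact update, causal rejection and acyclic justified update. On DLPs without local cycles they yield the JU- and UA-models, respectively.*

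*Proof.* See Appendix C.1. ∎

**Theorem 10 (Condensing Sequences of Rule Bases).** *Let $\delta\in\{\delta_f,\delta_g\}$. From a sequence of rule bases of total size $s$ over $n$ atoms, one can compute in polynomial time an RE-equivalent nested program with flat heads, over the same alphabet, of size $O(n^2s^2)$. The existence of a stable model of such a sequence is $\Sigma_2^p$-complete.*

*Proof.* See Appendix C.1. ∎

### 5.2. Semantic Properties

The table lists every property in Table 2 of [1] that holds there for some equivalence or entailment. In [1], (P4) holds only under RR-equivalence, for which (P2.1) fails. Non-interference and Augmentation are established there only for non-disjunctive programs.

| Property | Statement |
|---|---|
| Initialisation | $\emptyset\oplus\mathcal U\equiv\mathcal U$ |
| Disjointness | $(\mathcal R\cup\mathcal S)\oplus\mathcal U\equiv(\mathcal R\oplus\mathcal U)\cup(\mathcal S\oplus\mathcal U)$ for $\mathcal R,\mathcal S$ over disjoint alphabets |
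| Non-interference | $(\mathcal R\oplus\mathcal U)\oplus\mathcal V\equiv(\mathcal R\oplus\mathcal V)\oplus\mathcal U$ for $\mathcal U,\mathcal V$ over disjoint alphabets |
| Tautology, (P2.⊤) | $\mathcal R\oplus\mathcal U\equiv\mathcal R$ for tautological or empty $\mathcal U$ |
| Immunity to Tautologies | $(\mathcal R\cup\mathcal S)\oplus(\mathcal U\cup\mathcal V)\equiv\mathcal R\oplus\mathcal U$ for tautological $\mathcal S,\mathcal V$ |
| Idempotence | $\mathcal R\oplus\mathcal R\equiv\mathcal R$ |
| Augmentation, Absorption | $(\mathcal R\oplus\mathcal U)\oplus\mathcal V\equiv\mathcal R\oplus\mathcal V$ for $\mathcal U\subseteq\mathcal V$ |
| (P1) | $\mathcal R\oplus\mathcal U\models\mathcal U$ |
| (P2.1) | $\mathcal R\cup\mathcal U\models\mathcal R\oplus\mathcal U$ |
| (P4) | $\mathcal R\equiv\mathcal S$ and $\mathcal U\equiv\mathcal V$ imply $\mathcal R\oplus\mathcal U\equiv\mathcal S\oplus\mathcal V$ |
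| (P5) | $(\mathcal R\oplus\mathcal U)\cup\mathcal V\models\mathcal R\oplus(\mathcal U\cup\mathcal V)$ |

**Definition 11 (Conjunctive Entailment).** A *conjunctive entailment* is a preorder $\models$ on rule bases such that $\mathcal R\models\mathcal S\cup\mathcal S'$ holds exactly when $\mathcal R\models\mathcal S$ and $\mathcal R\models\mathcal S'$. Its equivalence $\equiv$ is mutual entailment.

**Theorem 12 (Incompatibility).** *Let $\delta$ be one of $\delta_a,\dots,\delta_e$, over at least three atoms. There is no conjunctive entailment whose equivalence implies RE-equivalence and under which a $\delta$-based operator satisfies both (P2.1) and (P4).*

*Proof.* See Appendix C.2. ∎

**Theorem 13 (One Equivalence for All Properties).** *For each of $\delta_f$ and $\delta_g$, there is a conjunctive entailment under which every property in the table holds for all rule bases. Over at least two atoms, its equivalence lies strictly between RE- and RR-equivalence.*

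*Proof.* See Appendix C.2. ∎

## 6. Conclusion

The polynomial condensing of [1] does not extend to the full domain of the five operators defined there, unless the polynomial hierarchy collapses. For sequences, the obstacle is the choice of exceptions, and another choice removes it while preserving the semantics of DLPs. For right-nested expressions, the obstacle is shared by every resolving function. An efficient operator for them would have to detect or resolve conflicts differently.

Our hardness results do not cover left-nested sequences in which every element is a single rule. Theorem 7 covers neither $\delta_a$ nor nested programs with arbitrary heads. Exception functions that inspect the context of a rule also remain to be studied.

## Appendix A. Proofs: Complexity of Exception-Based Updates

### A.1. Preliminaries

**Lemma 14** (cf. [1, Appendix B]). *A rule forces on a $p$-edge if and only if $p$ occurs in it exactly once, in the head, and one end of the edge violates the rule. The forced value is the value of $p$ at the other end.*

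*Proof.* By (1), the non-models of a rule are described by restricting each atom separately. An occurrence in $B^+$, $H^+$, $H^-$ or $B^-$ restricts it to $\{\mathsf T\}$, $\{\mathsf F,\mathsf U\}$, $\{\mathsf U,\mathsf T\}$ or $\{\mathsf F\}$, respectively. Exactly two members of the triple are non-models precisely when $p$ is restricted to two values and all other atoms meet their restrictions. ∎

In particular, constraints $(\leftarrow q.)$ and choice rules $(e;{\sim}e.)$ force nothing. We also use the following consequence of confinement throughout. When $M\ne N$, a vertex can become an exception only if it is a conflict end, and an edge only if one of its ends is.

Both reductions start from a formula

$$\Psi=\exists x_1\forall x_2\cdots\exists x_n\,\varphi,$$

where $n$ is odd and $\varphi$ is a CNF. Evaluating such formulas is PSPACE-complete, even with three literals per clause [13]. For use in Appendix B, we allow free *parameters* $e$, which occur only negatively in $\varphi$. We write $\Psi(E)$ for $\Psi$ with exactly the parameters in $E$ true.

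Introduce the *levels* of atoms $L_i=\{t_i,f_i\}$ for $1\le i\le n$, and $L_{n+1}=\{z\}$. Let $G$ be their union. The alphabet consists of $G$ and the parameters.

Fix $E$. A *position* of depth $d\le n$ is a sequence $\sigma=(s_1,\dots,s_d)$ with $s_i\in L_i$. It makes $x_i$ true when $s_i=t_i$. If $d<n$, its successors are its two extensions. If $d=n$, it has one successor, with $s_{n+1}=z$, when it falsifies $\varphi$, and none otherwise. Positions of depth $n+1$ have no successors.

A position is *winning* if it has a successor that is not winning. By backward induction, a position of even depth $d<n$ is winning exactly when the remaining formula is true, and one of odd depth exactly when it is false. Thus the empty position is winning if and only if $\Psi(E)$ holds.

For a clause $C$ of $\varphi$, put

$$B_C=\{f_i\mid x_i\in C\}\cup\{t_i\mid\neg x_i\in C\}\cup\{e\mid\neg e\in C\}.$$

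Let $B'_C$ result from $B_C$ by exchanging $t_i$ and $f_i$ for even $i$.

### A.2. Sequences of Updates

Let $r=L_2\cup L_4\cup\dots\cup L_{n+1}$, and let $\Gamma$ consist of these rules:

- (a) $t_1;f_1\leftarrow r$;
- (b) $s';t_{i+2};f_{i+2}\leftarrow s$, for odd $i<n$, $s\in L_i$ and $s'\in L_{i+1}$;
- (c) $z\leftarrow s,B'_C$, for $s\in L_n$ and each clause $C$.

Let $\Pi$ be the usual *shift* of $\Gamma$ [14]. It replaces each $H\leftarrow B$ by the normal rules $h\leftarrow B,{\sim}(H-h)$ for $h\in H$.

The first rule base has $\Pi$ as one element, and a choice rule $(e;{\sim}e.)$ for each parameter. In the *negative phase* it is updated by the facts ${\sim}q$ for $q\in G$, one at a time, in order of decreasing level. In the *positive phase* it is updated by the facts $q$ for $q\in r$.

**Proposition 15.** *If $\delta$ is neutralising, the stable models of this sequence are exactly the sets $E\cup r$ for which $\Psi(E)$ holds.*

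*Proof.* Put $M_0=[\![\Pi]\!]$, and call its descendant the *main set*. The main set contains the vertices $\emptyset$ and $\mathcal A$, because all bodies and heads in $\Gamma$ are non-empty. It therefore never equals the set of RE-models of a fact.

*Step 1: the initial set.* By (1), a vertex is in $M_0$ exactly when it satisfies $\Gamma$. An edge $(J,J+q)$ is outside $M_0$ exactly when $J$ violates some rule $H\leftarrow B$ of $\Gamma$. For the "if" direction, use the shifted rule with $h=q$ when $q\in H$, and any $h\in H$ otherwise.

So an edge is in $M_0$ if and only if its lower end is. Hence $M_0$ forces only $\mathsf T$, and does so on the edges whose lower end violates $\Gamma$ and whose upper end satisfies it. Call these edges *critical*.

*Step 2: the negative phase.* Call a vertex *touched* once it has been a conflict end of the main set. We claim that, throughout this phase,

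- the main set never forces $\mathsf U$; and
- it forces $\mathsf T$ exactly on the critical edges with no touched end.

Assume this up to some step. The facts force only $\mathsf F$, so all conflicts so far are definite, and all touched vertices belong to the main set. Consider a $q$-edge.

If neither end is touched, its triple is as in $M_0$. If the lower end is touched, that end is in the main set, so neither $\mathsf T$ nor $\mathsf U$ is forced. If only the upper end $w$ is touched, it was touched through a $p$-edge with $p\ne q$. Since $\delta$ is neutralising, both $w$ and $(w-q,w)$ are then in the main set, and nothing is forced. This proves the claim.

Consequently, the update by ${\sim}q$ conflicts with the main set exactly on the critical $q$-edges whose ends are both still untouched.

*Step 3: positions as vertices.* For a position $\sigma$ of depth $d$, let

$$v(\sigma)=E\cup\big(r\mathbin{\triangle}\{s_1,\dots,s_d\}\big).$$

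Thus odd moves add an atom and even moves remove one. Let $d\le n$, and consider the edges at $v(\sigma)$ for atoms of $G$ of level at least $d$, other than $s_d$. We claim that the critical ones are exactly those leading to successors of $\sigma$.

Suppose that $d$ is odd. Then $v(\sigma)$ satisfies $\Gamma$:

- rule (a) holds through $s_1$, and rule (c) through $z$;
- a rule (b) holds through $s_{i+2}$ if $i<d$, through $s'$ if $i=d$, and through its false body if $i>d$.

So critical edges lead downwards, and the atoms that can be removed are those of even level above $d$. If $d<n$, removing an atom of $L_{d+1}$ violates a rule (b). If $d=n$, removing $z$ violates a rule (c) exactly when $\sigma$ falsifies a clause. An atom of a higher even level occurs only in heads of rules whose bodies are false, so removing it violates nothing.

Suppose that $d$ is even. Then $v(\sigma)$ violates (a) if $d=0$, and otherwise violates the rule $s_d;t_{d+1};f_{d+1}\leftarrow s_{d-1}$. So critical edges lead upwards, and the atoms that can be added are those of odd level above $d$. Adding an atom of $L_{d+1}$ gives a successor, which satisfies $\Gamma$ by the odd case. Adding any other leaves the same rule violated.

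*Step 4: the game.* We show that $v(\sigma)$ is touched before the update by ${\sim}s_d$ if and only if $\sigma$ is winning. For $d=0$, the deadline is the end of the negative phase.

For $d=n+1$ the statement holds because ${\sim}z$ is the first update. Let $d\le n$. The updates before the deadline concern only atoms covered by Step 3, and they include all atoms of level $d+1$. So $v(\sigma)$ can be touched in time only through an edge to a successor.

If every successor is winning, then by induction each is touched before its edge is processed, and none of these edges has a conflict. If some successor is not winning, it is still untouched when its edge is processed. Then either $v(\sigma)$ is touched already, or it becomes touched at that step.

The vertex $E\cup r$ violates (a). Hence it belongs to the main set after the negative phase exactly when $\Psi(E)$ holds.

*Step 5: the positive phase.* For $q\in r$, the vertex $(E\cup r)-q$ satisfies $\Gamma$, since it falsifies every body. By Step 1, this vertex and the $q$-edge at $E\cup r$ are both in $M_0$. So the main set never forces on that edge, and the positive phase does not change the membership of $E\cup r$.

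It remains to consider the other elements. The choice rules, the positive facts and the facts ${\sim}q$ with $q\notin r$ neither conflict with nor equal a later fact, so they stay unchanged. A fact ${\sim}q$ with $q\in r$ stays unchanged until the update by $q$, when it acquires all vertices.

The vertices common to these elements are therefore the sets $E\cup r$. Every $(I,E\cup r)$ with $I\subsetneq E\cup r$ is excluded by a positive fact or a choice rule. The proposition follows. ∎

**Proof of Theorem 3.** Apply Proposition 15 to formulas without parameters. ∎

### A.3. Right-Nested Updates

Write ${\sim}L_{>i}$ for the negations of all atoms of level greater than $i$. Define the following programs.

- $P_0$ contains the rule $\pi_0=(t_1;f_1\leftarrow{\sim}L_{>1})$.
- For $1\le d\le n$, $P_d$ contains, for each $s\in L_d$, the rule $\pi_s$ with head $\{{\sim}s\}\cup L_{d+1}$ and body ${\sim}L_{>d+1}$.
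- $P_{n+1}$ contains ${\sim}z\leftarrow B_C$ for each clause $C$, the constraint $(\leftarrow q.)$ for each $q\in G$, and a choice rule for each parameter.

**Proposition 16.** *If $\delta$ is resolving, the stable models of $P_0\oplus(P_1\oplus(\cdots\oplus P_{n+1}))$ are exactly the sets $E$ of parameters for which $\Psi(E)$ holds.*

*Proof.* The rules of $P_{n+1}$ are never changed. A rule $\pi$ of $P_d$ with $d\le n$ is enlarged once, by the descendants of all later rules.

We first locate its conflicts. Constraints and choice rules force nothing, so they neither conflict with nor equal $[\![\pi]\!]$. Every other later rule has some ${\sim}q$ in its head, with $q$ of level above $d$. Its descendant $N$ contains all $(I,K)$ with $q\notin K$. So $N$ forces only on edges whose upper end contains $q$.

The vertices violating $\pi$ have no atom of level above $d$. It follows that $N\ne[\![\pi]\!]$. By Lemma 14, it also follows that a conflict with $N$ can occur only on an edge $(v,v+q)$ where $v$ violates $\pi$ and $q\in L_{d+1}$. On these edges $\pi$ forces $\mathsf T$.

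For a position $\sigma$ of depth $d\le n$, put $v(\sigma)=E\cup\{s_1,\dots,s_d\}$. This vertex violates $\pi_{s_d}$, or $\pi_0$ if $d=0$. Let $W$ be the descendant of that rule. We prove by backward induction that

1. $v(\sigma)\in W$ if and only if $\sigma$ is winning;
2. if $d\ge1$, then on the edge $(v(\sigma)-s_d,v(\sigma))$ the set $W$ forces nothing when $\sigma$ is winning, and forces $\mathsf F$ otherwise.

The vertex $v(\sigma)$ is a conflict end exactly when $\sigma$ has a successor that is not winning. For $d<n$ this follows from (2) applied to the successors. For $d=n$ it holds because ${\sim}z\leftarrow B_C$ forces $\mathsf F$ on the $z$-edge at $v(\sigma)$ exactly when $\sigma$ falsifies $C$. These conflicts are definite, which gives (1).

For (2), the rule $\pi_{s_d}$ forces $\mathsf F$ on the edge. If $\sigma$ is winning, both ends are in $W$. Otherwise $v(\sigma)$ is not a conflict end. Neither is $v(\sigma)-s_d$, because every conflict end of this rule contains $s_d$. So the triple is unchanged.

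Finally, the constraints leave only sets $E$ of parameters as candidates. Such a set satisfies every rule except $\pi_0$, and the choice rules exclude all $(I,E)$ with $I\subsetneq E$. Apply (1) to the empty position. ∎

**Proof of Theorem 4.** Apply Proposition 16 to formulas without parameters. ∎

### A.4. Upper Bound

**Proof of Theorem 5.** Name each set in the characterisation of a subexpression by the input element from which it descends. We decide membership of a given $(I,K)$ recursively.

At a leaf, use (1). For a set coming from the right operand of $\oplus$, recurse into that operand. For the descendant of a set $M$ from the left operand, first test membership in $M$. Then run through all sets $N$ of the right operand and all edges, testing each conflict by six recursive calls. For $\delta_d$ and $\delta_e$, also test $M=N$ by running through $\mathcal X$.

Each level of recursion needs polynomial space, and the number of levels is the depth of the expression. A final loop over $\mathcal X$ finds the stable models. ∎

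## Appendix B. Proofs: Limits of State Condensing

**Proof of Theorem 6.** For odd $n$, let $\varphi$ be the conjunction of $\neg e_C\lor C$ over all clauses $C$ with at most three literals on $x_1,\dots,x_n$. Every formula with the given prefix and a 3-CNF matrix is equivalent to $\Psi(E)$ for an easily computed $E$. The constructions of Propositions 15 and 16 have size polynomial in $n$.

Suppose that polynomial-size nested programs $Q_n$ represent their stable models. Then $\Psi(E)$ holds exactly when $E\cup r$, respectively $E$, extends by auxiliary atoms to a stable model of $Q_n$. This is a $\Sigma_2^p$ test: guess the extension, and check that it satisfies the reduct while no proper subset does.

With $Q_n$ as advice, we obtain $\mathrm{PSPACE}\subseteq\Sigma_2^p/\mathrm{poly}$. In particular $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$, which collapses the polynomial hierarchy by Yap's theorem [15]. ∎

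**Proof of Theorem 7.** We use two lower bounds for the function deciding whether a subgraph of $K_{m,m}$ contains a perfect matching. Its monotone formulas have size $2^{\Omega(m)}$ [10], and its monotone circuits have size at least $2^{m^{1/3-o(1)}}$ [11, Theorem 1].

Let $X$ have one atom for each edge of $K_{m,m}$, and let $\mathcal A=X\cup\{p,q,y\}$. For a node $u$ of this graph, let $X_u$ contain the atoms of its incident edges. The program $U_m$ has, for every $u$ and all distinct $x,x'\in X_u$, the rules

$${\sim}q\leftarrow{\sim}y,X_u\qquad\text{and}\qquad{\sim}q\leftarrow{\sim}y,{\sim}x,{\sim}x'.$$

Call $v\subseteq X$ *good* if it satisfies none of these bodies. This means exactly that $X\setminus v$ is a perfect matching.

Let $M_0=[\![p;q.]\!]$, and let $M_1,M_2$ be its successive descendants. They contain every vertex containing $q$, whereas each updating rule is violated by such a vertex. So the equality case of $\delta_d$ and $\delta_e$ never applies to them.

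By Lemma 14, the first update conflicts with $M_0$ exactly on the edges $(v,v+q)$ with $v\subseteq X$ not good.

The second update forces $\mathsf F$ on the $p$-edges whose ends omit $y$. If these ends contain $q$, both are in $M_0$. Otherwise the lower end is some $v\subseteq X$, and the upper end is in $M_0$. If $v$ is not good, it is in $M_1$, and there is no conflict. If $v$ is good, the triple is as in $M_0$. Thus the second update conflicts with $M_1$ exactly on the edges $(v,v+p)$ with $v$ good.

Put $K=X\cup\{q,y\}$ and let $I\subseteq X$. The pair $(I,K)$ is not in $M_0$. The first update does not add it, because $q\in K\setminus I$ and $K$ is not a conflict end. Since $p\notin K$, the second update adds it exactly when $I\subseteq v$ for some good $v$.

Because $y\in K$, both $K$ and $(I,K)$ are RE-models of all updating rules. Also $K\in M_0$. Therefore

$$(I,K)\text{ is an SE-model of the result}\iff X\setminus I\text{ contains a perfect matching}.\tag{2}$$

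Let $Q$ be strongly equivalent to the result and have flat heads. For $I\subseteq X$, let $g(I)=1$ when $I\not\models Q^K$. By (2), $g$ is monotone and is the dual of the matching function. So it has the same monotone complexity.

Delete from $Q^K$ the rules with $\top$ in the head, and replace $p,q,y$ by $\bot$. Each remaining rule has a set $H_j\subseteq X$ of head atoms and a monotone body $b_j$. Then

$$g(I)=\bigvee_j\big(b_j(I)\land I\cap H_j=\emptyset\big)=\bigvee_j b_j(I\setminus H_j).$$

For the second equality, note that $b_j(I\setminus H_j)$ implies $g(I\setminus H_j)$, and hence $g(I)$ by monotonicity. The converse implication is immediate.

The last expression is a monotone formula of size $O(|Q|)$. If subformulas are shared, one copy of the shared structure per rule gives a monotone circuit of size $O(|Q|^2)$. Both bounds follow. ∎

## Appendix C. Proofs: Order-Independent Exception Functions

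### C.1. Syntactic Properties and State Condensing

Fix $\delta\in\{\delta_f,\delta_g\}$. Let $Y$ be a set of pairs consisting of an edge and a value $\mathsf T$ or $\mathsf F$. Define $D(M,Y)$ as the set of vertices outside $M$ that are ends of an edge on which $M$ forces $\mathsf T$ or $\mathsf F$ while $Y$ lists the opposite value.

Let $M[Y]$ be $M$ together with the exceptions of Definition 8 for $D=D(M,Y)$. Let $\mathrm{frc}(\mathcal U)$ contain the pairs forced by elements of $\mathcal U$. The exceptions distribute over unions of sets $D$, so the descendant of $M$ after an update by $\mathcal U$ is $M[\mathrm{frc}(\mathcal U)]$.

**Lemma 17 (Order Independence).** *For all $M$, $Y$ and $Z$:*

1. *$M[Y]$ forces $\mathsf T$ or $\mathsf F$ on an edge exactly when $M$ forces the same value and the end outside $M$ is not in $D(M,Y)$;*
2. *$M[Y][Z]=M[Y\cup Z]$.*

*Proof.* Write $D=D(M,Y)$. The added vertices are those of $D$, and every added edge has an end in $D$. So an edge with no end in $D$ keeps its triple.

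If its upper end is in $D$, that end and the edge are in $M[Y]$. If its lower end is in $D$, that end is in $M[Y]$, and so is the edge, unless $\delta=\delta_g$ and the upper end is in $M$. In every case two members of the triple are present, and nothing is forced. This proves (1).

By (1), $D(M[Y],Z)=D(M,Z)\setminus D$, which gives (2) for $\delta_f$. For $\delta_g$, the conditions $K\notin M$ and $K\notin M[Y]$ differ only when $K\in D$. In that case all $(I,K)$ have already been added. ∎

**Proof of Theorem 9.** Let $\pi$ be a rule of the DLP and $M=[\![\pi]\!]$. If $M$ forces nothing, none of the four functions changes it. Otherwise, by Lemma 14, it forces only on $p$-edges, where $p$ is its head atom. These edges share no ends, and all conflicts with other rules are definite.

Under $\delta_b$ or $\delta_c$, every edge at a conflict end afterwards has two members of its triple in the descendant. All other triples are unchanged. By induction, the final descendant is $M\cup\bigcup_N\delta(M,N)$, with $N$ ranging over the later rules. This is also shown in [1, Appendix B]. By Lemma 17, the same description holds for $\delta_f$ and $\delta_g$.

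Let $D$ contain the conflict ends that violate $\pi$. All four functions add exactly the vertices in $D$, and add every $(I,K)$ with $K\in D$.

It remains to compare them on pairs $(I,K)\notin M$ with $K\in M$. By (1), the head of $\pi$ is then the atom $p$, and $p\in K\setminus I$. All members of $D$ omit $p$. Thus $\delta_b$ and $\delta_f$ both add the pair exactly when $K-p\in D$. Neither $\delta_c$ nor $\delta_g$ adds it.

The corresponding descendants therefore have the same vertices $K$, and the same pairs $(I,K)$ for each such vertex. So the stable models coincide. The remaining assertions follow from [1, Theorems 22 and 23]. ∎

**Proof of Theorem 10.** Let $\Pi$ be an element of one of the rule bases. By Lemma 17, its final descendant is $[\![\Pi]\!][Y]$, where $Y$ collects the pairs forced by all later elements.

Fix an atom $p$ and an element $\Pi'$. By (1), membership in $[\![\Pi']\!]$ of each member of the triple of the $p$-edge at $K$ is a CNF condition on $K$ of size $O(|\Pi'|)$.

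A vertex $K$ is in $D([\![\Pi]\!],Y)$ exactly when, on some $p$-edge at $K$, the element $\Pi$ forces the value opposite to that of $p$ in $K$ and some later element forces that value itself. This condition is therefore expressed by a formula $\chi$ of size $O(ns)$, which we write with ${\sim}$ as negation.

Let $\chi_q$ be $\chi$ with $q$ replaced by $\bot$. For $\delta_f$, put

$$\gamma={\sim}\chi\land\bigwedge_{q\in\mathcal A}\big(q\lor{\sim}(q\land\chi_q)\big).$$

For $\delta_g$, replace $q\land\chi_q$ by $q\land\chi_q\land{\sim}\mu$, where $\mu$ expresses that $\Pi$ is classically satisfied.

Subformulas under ${\sim}$ are evaluated in $K$, and the remaining atoms in $I$. Hence $I\models\gamma^K$ exactly when $(I,K)$ is not an exception. Adding $\gamma$ to the body of every rule of $\Pi$ gives a nested program whose set of RE-models is $[\![\Pi]\!][Y]$.

The union of these programs has flat heads and size $O(n^2s^2)$, and it is computed in polynomial time. Membership in $\Sigma_2^p$ follows. Hardness holds already for one disjunctive program without updates [16]. ∎

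### C.2. Semantic Properties

**Proof of Theorem 12.** Suppose that such an entailment exists. Put $\mathcal R=\{p;q.\}$, and for a program $\mathcal U$ let

$$\mathcal S=\mathcal R\cup\mathcal U,\qquad\mathcal S'=\mathcal S\cup(\mathcal R\oplus\mathcal U).$$

By (P2.1) and conjunctivity, $\mathcal S\equiv\mathcal S'$. By (P4), these rule bases remain RE-equivalent under any common sequence of updates. We give a sequence for which they do not.

For $\delta_b,\dots,\delta_e$, take $\mathcal U=\{{\sim}q\leftarrow{\sim}y.\}$ and update by $\{{\sim}p\leftarrow{\sim}y.\}$. The rule $p;q$ conflicts with this update on the $p$-edge at $\emptyset$. So $(\emptyset,\{q,y\})$ is an RE-model of the updated $\mathcal S$.

The descendant of $p;q$ in $\mathcal R\oplus\mathcal U$ omits this pair. It contains every vertex without $y$, so it neither conflicts with nor equals the update. The pair is therefore not an RE-model of the updated $\mathcal S'$.

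For $\delta_a$, take $\mathcal U=\{{\sim}q.\}$ and update by $\{{\sim}p.\}$ and then by $\{p\leftarrow y.\}$. On the edge $(\{y\},\{p,y\})$, the rule $p;q$ conflicts with the first update, and the first update conflicts with the second. So $(\emptyset,\{p,y\})$ is an RE-model of the updated $\mathcal S$.

The descendant of $p;q$ in $\mathcal R\oplus\mathcal U$ omits this pair, because its conflict ends omit $p$. It contains all vertices, so it never conflicts again. The pair is therefore not an RE-model of the updated $\mathcal S'$. ∎

**Proof of Theorem 13.** Let $\Phi_Y(\mathcal R)$ be the disjoint union of two sets:

- the members of $\mathcal X$ omitted by some $M[Y]$ with $M\in\langle\!\langle\mathcal R\rangle\!\rangle$;
- the pairs of an edge and a value $\mathsf T$ or $\mathsf F$ forced by some such $M[Y]$.

Define $\mathcal R\models\mathcal S$ to mean that $\Phi_Y(\mathcal S)\subseteq\Phi_Y(\mathcal R)$ for all $Y$. The definition and Lemma 17 give

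$$\Phi_Y(\mathcal R\cup\mathcal S)=\Phi_Y(\mathcal R)\cup\Phi_Y(\mathcal S),\tag{3}$$

$$Y\subseteq Z\implies\Phi_Z(\mathcal R)\subseteq\Phi_Y(\mathcal R),\tag{4}$$

$$\Phi_Y(\mathcal R\oplus\mathcal U)=\Phi_{Y\cup\mathrm{frc}(\mathcal U)}(\mathcal R)\cup\Phi_Y(\mathcal U).\tag{5}$$

By (3), the entailment is conjunctive. Tautological elements contribute nothing to $\Phi_Y$ or $\mathrm{frc}$. So (3) and (5) give Initialisation, Disjointness, Tautology, (P2.⊤), Immunity to Tautologies and (P1).

Adding (4) gives Idempotence, (P2.1) and (P5). Since $\mathrm{frc}(\mathcal U)$ is the second part of $\Phi_\emptyset(\mathcal U)$, equation (5) also gives (P4).

If $\mathcal U\subseteq\mathcal V$, then $\mathrm{frc}(\mathcal U)\subseteq\mathrm{frc}(\mathcal V)$, and

$$\Phi_Y((\mathcal R\oplus\mathcal U)\oplus\mathcal V)=\Phi_{Y\cup\mathrm{frc}(\mathcal V)}(\mathcal R)\cup\Phi_{Y\cup\mathrm{frc}(\mathcal V)}(\mathcal U)\cup\Phi_Y(\mathcal V).$$

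The middle term is contained in the last by (3) and (4). This proves Augmentation and Absorption.

An element forces on a $p$-edge only if $p$ occurs in it. So rule bases $\mathcal U,\mathcal V$ over disjoint alphabets do not change one another. By Lemma 17, their order does not matter for the elements of $\mathcal R$. This proves Non-interference.

RR-equivalence implies $\equiv$ by definition, and $\equiv$ implies RE-equivalence by taking $Y=\emptyset$. It remains to show that both implications are strict.

The programs $\{p.,\ q.\}$ and $\{p.,\ q\leftarrow p.\}$ are RE-equivalent, but only the first forces on the $q$-edge at $\emptyset$. So they are not equivalent under $\equiv$.

Finally, let $\mathcal R=\{p.,\ {\sim}p\leftarrow q.\}$. Then $\mathcal R\oplus\mathcal R\equiv\mathcal R$ by Idempotence. The descendant of the fact $p$ contains $\{q\}$ and omits $\emptyset$. It thus differs from $\mathcal X$ and from both sets in $\langle\!\langle\mathcal R\rangle\!\rangle$, so the two rule bases are not RR-equivalent. ∎
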